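\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,times,natbib,fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Weighted envelope estimation with a uniformly valid bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted envelope estimators are meant to give standard errors that reflect uncertainty about the envelope dimension. Their bootstrap theory treats a fixed parameter, at which this uncertainty disappears in the limit. We show that the usual weights admit no uniform theory: every estimator of the resulting variance fails somewhere. We then construct new weights from the same likelihood fits. They reproduce the oracle bootstrap exactly, with probability tending to one at every fixed parameter. Moreover, the residual bootstrap estimates the variance and the centered distribution of the new estimator uniformly over all coefficient matrices and all positive definite covariance matrices. Normality, signal strength and eigenvalue conditions are not needed. The rate of variance estimation is the best possible among all estimators that offer an efficiency gain and have the same worst-case risk.
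\end{abstract}

\noindent\emph{Keywords}: Envelope Models; Minimax Rate; Model Averaging; Residual Bootstrap; Uniform Consistency.

\section{Introduction}

Consider the regression of $r$ responses on $p$ nonrandom predictors,
\begin{equation}\label{model}
Y_i=\alpha+\beta X_i+\varepsilon_i\qquad(i=1,\dots,n),
\end{equation}
where the errors are independent and identically distributed with mean zero and covariance matrix $\Sigma>0$. After an affine change of predictors, we may take $\sum_iX_i=0$ and $n^{-1}\sum_iX_iX_i^T=I_p$. The envelope estimator of \citet{cook} can be far less variable than least squares, but it depends on an unknown dimension $u$. \citet{eckcook} averaged the envelope estimators $\hat\beta_j$ over the candidate dimensions $j$, using \textsc{bic} weights. Their Theorem 1 states that, for normal errors and fixed $(\beta,\Sigma)$, the weighted estimator $\hat\beta_w$ and its residual bootstrap version satisfy
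\begin{equation}\label{old}
\sqrt n(\hat\beta_w^*-\hat\beta_w)=\sqrt n(\hat\beta_u^*-\hat\beta_u)+O_p(n^{1/2-p}),
\end{equation}
apart from an exponentially small term. They also raised the possibility of other weights. \citet{zhang} proved consistency of dimension selection without a likelihood, and \citet{eck23} used their criteria to obtain model-free versions of \eqref{old}. In all of these results the parameter is fixed and the true dimension is eventually identified. They do not say whether the bootstrap works when the dimension is in doubt.

We give weights for which it does. They remove the remainder in \eqref{old}, and their bootstrap variance obeys a finite-sample error bound that is the same for every $(\beta,\Sigma)$. Two lower bounds show that the weights had to be changed and that the order of our bound cannot be improved.

Smoothing a selection rule is an established idea. \citet{efron} used bagging, \citet{wu} described continuous versions of Hodges' estimator, and \citet{chatterjee} gave smooth weights for two nested regressions with a bootstrap that is consistent at fixed parameters. \citet{kasy} related uniformity to the remainder in the delta method. In the other direction, \citet{leeb} and \citet{potscher} showed that the distributions of various shrinkage and averaging estimators, centered at the true parameter, cannot be estimated uniformly. There is no conflict with these results, because we estimate variability and make no attempt to estimate bias. The main difficulty here is particular to envelopes. Each $\hat\beta_j$ solves a nonconvex problem and can jump as the data vary, so smooth weights alone do not give a smooth estimator.

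\section{The Envelope Model}

The envelope is the smallest subspace of $\R^r$ that contains $\spn(\beta)$ and is invariant under $\Sigma$. Every $\theta=(\beta,\Sigma)$ has one, of some dimension $u\in\{0,\dots,r\}$. For a subspace $\Sub$, let $\Gamma$ and $\Gamma_o$ be orthonormal bases of $\Sub$ and $\Sub^\perp$, with projections $P_\Sub$ and $Q_\Sub$. Define
\begin{equation}\label{d}
d(\Sub;\theta)=\log\det(\Gamma^T\Sigma\Gamma)+\log\det\{\Gamma_o^T(\Sigma+\beta\beta^T)\Gamma_o\}-\log\det\Sigma,
\qquad d_j(\theta)=\min_{\dim\Sub=j}d(\Sub;\theta),
\end{equation}
and put $\beta_j(\theta)=P_\Sub\beta$ for a measurably chosen minimizer $\Sub$. The function $d(\Sub;\theta)$ is nonnegative, and it vanishes exactly when $\Sub$ contains $\spn(\beta)$ and is invariant under $\Sigma$. Hence $d_j(\theta)=0$ if and only if $j\ge u$. Each $d_j$ is continuous.

Let $\hat\theta=(\hat\beta_r,\hat\Sigma)$ consist of the least squares estimator and the residual covariance matrix with divisor $n$. At dimension $j$, the normal likelihood is maximized by $\hat\beta_j=\beta_j(\hat\theta)$, and the likelihood ratio statistic against the full model is $D_j=nd_j(\hat\theta)$ \citep{cook}.

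We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_\op$ for the spectral norm. Changes of parameter are measured in standard units. For $h=(\xi,H)$, with $\xi\in\R^{r\times p}$ and $H$ symmetric, let $\|h\|^2=\|\xi\|^2+\|H\|^2$ and
\[
\theta\oplus h=\{\beta+\Sigma^{1/2}\xi,\ \Sigma^{1/2}(I+H)\Sigma^{1/2}\}.
\]
The risk of an estimator $\tilde\beta$ is $nE\|\Sigma^{-1/2}(\tilde\beta-\beta)\|^2$.

\section{Smoothly Weighted Estimators}

Fix a twice continuously differentiable function $\psi:\R\to[0,1]$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$. One choice has $\psi\{(1+t)/2\}=1-10t^3+15t^4-6t^5$ for $0\le t\le1$. Given a threshold $\lambda\ge1$, we take
\begin{equation}\label{weights}
\hat\beta_w=\sum_{j=0}^rw_j\hat\beta_j,\qquad
w_j=\psi\Big(\frac{D_j}{\lambda}\Big)\prod_{k=0}^{j-1}\Big\{1-\psi\Big(\frac{D_k}{30^{j-k}\lambda}\Big)\Big\}\quad(j<r),\qquad
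w_r=1-\sum_{j<r}w_j.
\end{equation}
If $\hat\Sigma$ is singular, we set $\hat\beta_w=\hat\beta_r$. For $j<r$, a positive $w_j$ forces $D_j<\lambda$, and hence $w_{j'}=0$ for $j<j'<r$. Thus at most one of $w_0,\dots,w_{r-1}$ is positive, and $w_r\ge0$.

The first factor in $w_j$ asks that dimension $j$ fit the data. The product asks that smaller dimensions fit much worse, which we show makes $\hat\beta_j$ unique and stable. Unused weight goes to least squares.

Replacing $D_k$ by $nd_k(\theta)$ in \eqref{weights} defines functions $w_j(\theta)$ and $T(\theta)=\sum_jw_j(\theta)\beta_j(\theta)$, with $T(\theta)=\beta$ for singular $\Sigma$. Then $\hat\beta_w=T(\hat\theta)$, and its population counterpart is $\beta_w=T(\theta)$. We have $\beta_w=\beta$ whenever $nd_k(\theta)\ge\lambda$ for all $k<u$. Our theory rests on the following deterministic inequality.

\begin{prop}\label{linear}
There are $c,C>0$, depending only on $r$, $p$ and $\psi$, with the following property. If $1\le\lambda\le cn$, then for every $\theta$ with $\Sigma>0$ there is a linear map $J$ with $\|J\|\le C$ such that
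\begin{equation}\label{key}
\big\|\Sigma^{-1/2}\{T(\theta\oplus h)-T(\theta)\}-Jh\big\|\le C(n/\lambda)^{1/2}\|h\|^2
\end{equation}
for all $h=(\xi,H)$ with $I+H\ge0$.
\end{prop}

Sampling error corresponds to $\|h\|$ of order $n^{-1/2}$, so the right side of \eqref{key} is smaller than sampling error by a factor $\lambda^{-1/2}$. The map $J$ includes the derivatives of the weights. This is how uncertainty about the dimension enters the variance.

\section{Bootstrap for $\hat\beta_w$}

Draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ with replacement from the least squares residuals, and form
\begin{equation}\label{boot}
Y_i^*=\bar Y+\hat\beta_rX_i+\varepsilon_i^*,
\end{equation}
as in \citet{freedman} and \citet{eck18}. The fits $\hat\beta_j^*$ and the weights are recomputed from these data to give $\hat\beta_w^*$. A star on an expectation, a variance or a law $\mathcal L$ indicates conditioning on the original data. Put
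\[
V_n=\sqrt n\vect\{\Sigma^{-1/2}(\hat\beta_w-\beta_w)\},\qquad
V_n^*=\sqrt n\vect\{\Sigma^{-1/2}(\hat\beta_w^*-\hat\beta_w)\}.
\]
On this scale least squares has identity covariance matrix, and $\var(V_n)$ is the exact variance of the weighted estimator.

We compare laws by $\varrho(P,P')=\sup_f|\int f\,dP-\int f\,dP'|$. The supremum is over three times continuously differentiable $f$ with $\|\nabla f(0)\|\le1$ whose second and third derivatives have norm at most one everywhere. Convergence in $\varrho$ implies weak convergence and convergence of the first two moments. Finally, let $\ell_n=n^{-3/2}\sum_i\|X_i\|^3$. This is $O(n^{-1/2})$ for bounded predictors, and it tends to zero whenever the largest leverage does.

\begin{thm}\label{main}
Assume model \eqref{model} with $E\|\Sigma^{-1/2}\varepsilon_1\|^8\le\kappa$, and use the weights \eqref{weights}. There are $c,C>0$, depending only on $r$, $p$, $\kappa$ and $\psi$, such that the following hold for all $1\le\lambda\le cn$, all $\beta$ and all $\Sigma>0$.
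\begin{enumerate}
\item[(i)] If $nd_k(\theta)\ge2\times30^{u-k}\lambda$ for all $k<u$, then $\beta_w=\beta$ and
\[
\pr(\hat\beta_w=\hat\beta_u,\ \hat\beta_w^*=\hat\beta_u^*)\ge1-C\lambda^{-2}.
\]
This remains true if $\hat\beta_r$ in \eqref{boot} is replaced by $\hat\beta_w$, as in \citet{eckcook}.
\item[(ii)] The bootstrap variance satisfies
\[
E\|\var^*(V_n^*)-\var(V_n)\|\le C\lambda^{-1/2}.
\]
\item[(iii)] There is a mean-zero normal law $\mathcal N$, whose covariance matrix has norm at most $C$, such that
\[
\varrho\{\mathcal L(V_n),\mathcal N\}+E\varrho\{\mathcal L^*(V_n^*),\mathcal N\}\le C(\lambda^{-1/2}+\ell_n).
\]
\item[(iv)] The risk of $\hat\beta_w$ is at most $\lambda\{1+C(\lambda^{-1/2}+\lambda/n)\}$.
\end{enumerate}
\end{thm}

Suppose that $\lambda\to\infty$ and $\lambda/n\to0$. Every fixed $\theta$ eventually meets the condition in (i). So \eqref{old} holds without normality, with a remainder that is exactly zero with probability tending to one.

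Parts (ii) and (iii) are the main improvement. They place no condition on $\theta$, which may change with $n$. The signal may lie at the edge of detectability, eigenvalues of $\Sigma$ may merge, and $\|\beta\|$ and the condition number of $\Sigma$ may diverge at any rate. Consider a linear function of $\hat\beta_w$ whose variance is at least a fixed fraction of that of least squares. If $\ell_n\to0$, a subsequence argument shows that its Wald interval, with a bootstrap standard error, has uniformly correct asymptotic coverage for the same function of $\beta_w$.

The weights used previously have the form
\begin{equation}\label{bic}
\tilde w_j\propto\exp\{-a(D_j+qj\log n)\},
\end{equation}
where $a,q>0$ are fixed and $j$ ranges over $1,\dots,r$ or over $0,\dots,r$. \citet{eckcook} took $(a,q)=(1,p)$, and the usual approximate posterior probabilities have $(a,q)=(1/2,p)$. For such weights no resampling scheme can achieve (ii).

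\begin{thm}\label{fail}
Let $r\ge2$, let the errors be normal, and put $\tilde\beta=\sum_j\tilde w_j\hat\beta_j$ with weights \eqref{bic}. Let $v(\theta)$ be the variance of the $(r,1)$ entry of $\sqrt n\Sigma^{-1/2}\tilde\beta$. There is an $\epsilon>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\hat v}\ \sup_\theta\ \pr_\theta\{|\hat v-v(\theta)|\ge\epsilon\log n\}\ge0.3,
\]
where the infimum is over all estimators. This already holds for one known $\Sigma$ and a bounded set of $\beta$. In addition, the supremum over all $\theta$ of the risk of $\tilde\beta$ is at least $\{q-o(1)\}\log n$.
\end{thm}

Thus the worst-case error of variance estimation diverges for \textsc{bic} weights, whereas it vanishes for \eqref{weights}. With $\lambda=p\log n$, part (iv) shows that our worst-case risk is also asymptotically no larger than that of the estimator of \citet{eckcook}.

A larger $\lambda$ gives more accurate standard errors and a larger risk bound. The next result shows that this trade-off applies to every estimator that is less variable than least squares somewhere.

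\begin{thm}\label{lower}
Let the errors be normal with a known $\Sigma$, and let $\tilde\beta$ be any estimator whose risk is at most $M\ge1$ for all $\beta$. Fix $\xi\in\R^{r\times p}$ with $\|\xi\|=1$, and put $v(\beta)=n\var_\beta\langle\xi,\Sigma^{-1/2}\tilde\beta\rangle$. If $v(\beta^\circ)\le1-\gamma$ for some $\beta^\circ$ and some $\gamma>0$, then
\[
\inf_{\hat v}\ \sup_\beta\ \pr_\beta\Big\{|\hat v-v(\beta)|\ge\frac{\gamma^2}{36\sqrt M}\Big\}\ge0.3.
\]
\end{thm}

Taking $M$ of order $\lambda$ shows that the rate in Theorem~\ref{main}(ii) cannot be improved by a different variance estimator, by different weights, or by any other estimator with a fixed efficiency gain and the same order of worst-case risk.

\section{Examples}

The following three calculations illustrate the parts of the construction. In each, $\lambda\to\infty$ and $\lambda/n\to0$.

\medskip
\textit{Example 1:} Here the weights are the main source of variance. Take normal errors, $r=2$, $p=1$, $\Sigma=\diag(4,1)$ and $\beta=(1,t)^T$, and call this parameter $\theta^{(t)}$. If $\Sub^\perp$ is spanned by $(-z,1)^T$, then
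\[
d(\Sub;\theta^{(0)}\oplus h)=(H_{12}-3z/2)^2+(\xi_2-z)^2+O(|z|^3+\|h\|^3).
\]
Put $N=\xi_2-2H_{12}/3$. Minimizing over $z$ gives $d_1=9N^2/13+O(\|h\|^3)$, and the second entry of $\beta-\beta_1$ at $\theta^{(0)}\oplus h$ is $9N/13+O(\|h\|^2)$. Both functions are smooth near $h=0$, by Lemma~\ref{smooth} in the Supplement. Now choose $t$ so that $9nt^2/13=y\lambda$ for a fixed $y>0$. Differentiating $T$ shows that the variance of the second entry of $V_n$ tends to
\[
\tfrac4{13}+\tfrac9{13}\{1-\psi(y)-2y\psi'(y)\}^2.
\]
This equals the envelope variance $4/13$ for $y\le1/2$ and the least squares variance $1$ for $y\ge1$. For the polynomial $\psi$ above and $y=3/4$, it is $26.3$. Treating the weights as constants would drop the term in $\psi'$ and give $0.48$. By Theorem~\ref{main}(ii), the bootstrap recovers the correct value for every $y$.

\medskip
\textit{Example 2:} This example explains the product in \eqref{weights}. Let $\Sigma=\diag(1,2)$ and $\beta=(t_1,\sqrt2t_2)^T$, with $t=(t_1,t_2)$ small. If the unit vector $v$ spans $\Sub^\perp$, then
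\[
d(\Sub;\theta)=\log(1+v_1^2v_2^2/2)+\log\{1+(v^T\beta)^2/(v^T\Sigma v)\}.
\]
Every minimizer is within $O(\|t\|)$ of a coordinate axis, and $d_1=\min(t_1^2,t_2^2)+O(\|t\|^3)$. Near $|t_1|=|t_2|$, the fit $\beta_1(\theta)$ jumps between approximately $(t_1,0)^T$ and $(0,\sqrt2t_2)^T$. At such points $d_0$ is only about $2d_1$, so $w_1=0$ and the jump does not affect $T$.

\medskip
\textit{Example 3:} Suppose that $u=1$, with $\beta=\Gamma\eta$ and $\Sigma=\Omega\Gamma\Gamma^T+\Gamma_o\Omega_o\Gamma_o^T$. The condition in Theorem~\ref{main}(i) becomes $n\log(1+\|\eta\|^2/\Omega)\ge60\lambda$. It does not involve $\Omega_o$. Agreement with the oracle is therefore uniform in the immaterial variation, including the case of large $\Omega_o$ in which envelopes are most useful.

\section{Discussion}

Proposition~\ref{linear} makes no use of the regression model. Suppose that initial estimators $\theta\oplus\hat h$ and their resampled versions $\theta\oplus h^*$ satisfy $\|\hat h\|+\|h^*\|=O_p(n^{-1/2})$ along some sequence of parameters. By \eqref{key}, $V_n$ and $V_n^*$ are then the same bounded linear function of $\sqrt n\hat h$ and $\sqrt n(h^*-\hat h)$, up to $O_p(\lambda^{-1/2})$. Any resampling scheme that is consistent in distribution for the initial estimators is therefore consistent for $V_n$. This applies to the model-free full Grassmannian estimators of \citet{eck23}, whose objective differs from \eqref{d} by a term free of $\Sub$ when $\beta$ is the target parameter and $\Sigma$ is its asymptotic covariance matrix.

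The results have limits. When a false smaller model is within $\lambda/n$ of the truth in the sense of \eqref{d}, $\beta_w$ can differ from $\beta$ by order $(\lambda/n)^{1/2}$ in standard units, and we do not claim coverage of $\beta$. Errors are measured on the least squares scale, the constants depend on $r$ and $p$, and the fits are global likelihood maximizers. The factor $30$ was chosen for ease of proof, and in moderate samples it may give much weight to least squares. We have not studied its numerical calibration.

\section{Supplementary material}

This section proves Proposition~\ref{linear} and Theorems~\ref{main}--\ref{lower}. Until the proof of Theorem~\ref{main}, constants and the word ``small'' depend only on $r$, $p$ and $\psi$.

\subsection{Preliminary lemmas}

Attach to $\theta$ an auxiliary normal vector with $x\sim N(0,I_p)$ and $Y\mid x\sim N(\beta x,\Sigma)$. By \eqref{d}, $d(\Sub;\theta)=2\,\mathcal I(\Gamma_o^TY;\Gamma^TY,x)$, where $\mathcal I$ is mutual information. Equivalently, $d=-\sum_i\log(1-\rho_i^2)$, where the $\rho_i$ are the canonical correlations between $\Gamma_o^TY$ and $(\Gamma^TY,x)$. Writing $\chi(\Sub;\theta)^2=\sum_i\rho_i^2$, we have
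\begin{equation}\label{chi}
1-\exp(-d)\le\chi^2\le d.
\end{equation}

\begin{lem}\label{ritz}
Let $\dim\Sub<r$, and choose $\Gamma_o$ so that $M=\Gamma_o^T\Sigma\Gamma_o$ is diagonal. Put $U=\Sigma^{1/2}\Gamma_oM^{-1/2}$, $\tilde U=\Sigma^{-1}UM$ and $b=\Sigma^{-1/2}\beta$. Then both
\[
\|\tilde U-U\|^2+\|U^Tb\|^2\quad\text{and}\quad\|\Sigma^{-1/2}Q_\Sub\beta\|^2
\]
are at most $\exp\{d(\Sub;\theta)\}-1$.
\end{lem}

\begin{proof}
Since $U^TU=U^T\tilde U=I$, we have $\tilde U^T\tilde U=I+(\tilde U-U)^T(\tilde U-U)$. The identity $\det(\Gamma^T\Sigma\Gamma)=\det\Sigma\,\det(\Gamma_o^T\Sigma^{-1}\Gamma_o)$ gives
\[
\exp(d)=\det(\tilde U^T\tilde U)\det(I+U^Tbb^TU)\ge(1+\|\tilde U-U\|^2)(1+\|U^Tb\|^2).
\]
This proves the first bound. For the second, $\Sigma^{-1/2}Q_\Sub\beta=\tilde UU^Tb$ has squared norm at most $(1+\|\tilde U-U\|^2)\|U^Tb\|^2$.
\end{proof}

\begin{lem}\label{compare}
Suppose that an invertible linear function $\zeta$ of $(x,Y)$ has covariance $I$ under $\theta'$ and $W=I+\Delta$ under $\theta''$, with $\|\Delta\|<1$. Then, for every $\Sub$,
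\[
|\chi(\Sub;\theta')-\chi(\Sub;\theta'')|\le\|\Delta\|\{1+\chi(\Sub;\theta'')\}.
\]
In particular, $|\chi(\Sub;\theta\oplus h)-\chi(\Sub;\theta)|\le C\|h\|$ for $\|h\|\le1/4$.
\end{lem}

\begin{proof}
After invertible transformations, $\Gamma_o^TY$ and $(\Gamma^TY,x)$ become $M_0\zeta$ and $M_1\zeta$, where each $M_i$ has orthonormal rows. Then $\chi(\Sub;\theta')=\|M_0M_1^T\|$, which is within $\|\Delta\|$ of $\|M_0WM_1^T\|$. The eigenvalues of $M_iWM_i^T$ are within $\|\Delta\|$ of one, so $\|M_0WM_1^T\|$ lies between $(1\pm\|\Delta\|)\chi(\Sub;\theta'')$. This proves the first claim. For the second, take $\zeta$ to be $\tilde\zeta=(\Sigma^{-1/2}(Y-\beta x),x)$. Under $\theta\oplus h$,
\begin{equation}\label{covh}
\var(\tilde\zeta)=I+\begin{pmatrix}H+\xi\xi^T&\xi\\ \xi^T&0\end{pmatrix}.
\end{equation}
The last matrix has norm at most $2\|h\|$, and $\chi\le\sqrt r$.
\end{proof}

The next lemma shows that a gap between $d_{j-1}$ and $d_j$ identifies the fitted subspace. Inequality \eqref{control} below is a likelihood analogue of the singular value formula of \citet{eising} for the distance of a linear system to uncontrollability, which suggested the argument.

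For a minimizer $\Sub$ at dimension $j$, with $1\le j<r$, put
\[
\eta=\Gamma^T\beta,\qquad\Omega=\Gamma^T\Sigma\Gamma,\qquad\Omega_o=\Gamma_o^T(\Sigma+\beta\beta^T)\Gamma_o.
\]
The fitted parameter is $\bar\theta=(\bar\beta,\bar\Sigma)=(\Gamma\eta,\ \Gamma\Omega\Gamma^T+\Gamma_o\Omega_o\Gamma_o^T)$. Write $\bar b=\bar\Sigma^{-1/2}\bar\beta$.

\begin{lem}\label{gap}
Let $\delta=1-\exp\{d_j(\theta)-d_{j-1}(\theta)\}$. For any $\Sub'$ of dimension $j$, the matrix $U$ that Lemma~\ref{ritz} attaches to $(\Sub',\bar\theta)$ satisfies
\[
\delta\|P_\Sub U\|^2\le\exp\{d(\Sub';\bar\theta)\}-1.
\]
\end{lem}

\begin{proof}
Take a unit vector $y\in\Sub$. Put $v=\bar\Sigma^{-1/2}y/\|\bar\Sigma^{-1/2}y\|\in\Sub$ and $\Sub_-=\Sub\cap v^\perp$. By the chain rule for mutual information,
\begin{align*}
d_{j-1}(\theta)\le d(\Sub_-;\theta)
&=2\,\mathcal I(v^TY;P_{\Sub_-}Y,x)+2\,\mathcal I(\Gamma_o^TY;P_{\Sub_-}Y,x\mid v^TY)\\
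&\le2\,\mathcal I(v^TY;P_{\Sub_-}Y,x)+d_j(\theta).
\end{align*}
The variance of $v^TY$ is $(v^T\bar\Sigma v)(1+\|\bar b^Ty\|^2)$, and its variance given $(P_{\Sub_-}Y,x)$ is $(v^T\bar\Sigma^{-1}v)^{-1}$. Also $(v^T\bar\Sigma v)(v^T\bar\Sigma^{-1}v)=1/\cos^2\phi$, where $\phi$ is the angle between $y$ and $\bar\Sigma^{-1}y$. Hence
\[
1-\delta\ge\frac{\cos^2\phi}{1+\|\bar b^Ty\|^2}\ge1-\sin^2\phi-\|\bar b^Ty\|^2.
\]
Since $\sin^2\phi=\min_\mu\|\mu\bar\Sigma^{-1}y-y\|^2$, it follows by homogeneity that
\begin{equation}\label{control}
\delta\|y\|^2\le\|(\mu\bar\Sigma^{-1}-I)y\|^2+\|\bar b^Ty\|^2\qquad(y\in\Sub,\ \mu\in\R).
\end{equation}
Apply this to the $i$th column of $P_\Sub U$ with $\mu=M_{ii}$, and sum over $i$. Because $P_\Sub$ commutes with $\bar\Sigma$ and $P_\Sub\bar b=\bar b$, we obtain $\delta\|P_\Sub U\|^2\le\|\tilde U-U\|^2+\|U^T\bar b\|^2$. Now use Lemma~\ref{ritz}.
\end{proof}

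\subsection{Smoothness of the envelope fit}

Write $G_j(\theta)=\beta_j(\theta)-\beta$.

\begin{lem}\label{smooth}
There are $s_0,C>0$ with the following property. Let $0<s\le s_0$ and $0\le j<r$. Suppose that $d_j(\theta)\le s^2$ and, if $j\ge1$, that $d_{j-1}(\theta)\ge15s^2$. Then the minimizing subspace of dimension $j$ is unique and infinitely differentiable in a neighborhood of $\theta$. At $h=0$, the functions
\[
h\mapsto s^{-2}d_j(\theta\oplus sh),\qquad h\mapsto s^{-1}\Sigma^{-1/2}G_j(\theta\oplus sh)
\]
and their first two derivatives are bounded by $C$.
\end{lem}

\begin{proof}
For $j=0$, put $b=\Sigma^{-1/2}\beta$. Lemma~\ref{ritz} gives $\|b/s\|^2\le2$ for small $s$. The two functions are $s^{-2}\log\det\{I+s^2(b/s+\xi)^T(I+sH)^{-1}(b/s+\xi)\}$ and $-(b/s+\xi)$, and the claim follows. Now let $j\ge1$. Fix a minimizer $\Sub$ and use the notation of Lemma~\ref{gap}. For small $s$ we have $\delta\ge13s^2$.

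\medskip
\emph{Step 1: coordinates.} Let $\zeta=(\zeta_1,\zeta_o)$, where
\[
\zeta_1=(\Omega^{-1/2}(\Gamma^TY-\eta x),\,x),\qquad\zeta_o=\Omega_o^{-1/2}\Gamma_o^TY.
\]
We keep this linear function of $(x,Y)$ fixed when the parameter varies. Its covariance is $I$ under $\bar\theta$. Under $\theta$ it is $I+s\Delta_0$, where
\[
\Delta_0=\begin{pmatrix}0&\rho^T\\ \rho&0\end{pmatrix},\qquad\rho=s^{-1}\cov(\zeta_o,\zeta_1),\qquad\|\rho\|=\chi(\Sub;\theta)/s\le1.
\]
For $A\in\R^{(r-j)\times j}$, let $\Sub_A=\spn(\Gamma+\Gamma_oA)$, so that $\Sub_A^\perp=\spn(\Gamma_o-\Gamma A^T)$. Define the $(r-j)\times(j+p)$ matrices
\[
B=(B_1,B_2)=(\Omega_o^{-1/2}A\Omega^{1/2},\ \Omega_o^{-1/2}A\eta),\qquad
\tilde B=(\tilde B_1,0)=(\Omega_o^{1/2}A\Omega^{-1/2},\ 0),\qquad L=(\tilde B-B)/s.
\]
The map $A\mapsto v=(B,L)$ is linear and injective. Call its range $\mathcal V$. Put $N_0=(-B,I)$ and $N_1=(I,\tilde B^T)$. Then $(\Gamma_o-\Gamma A^T)^TY=\Omega_o^{1/2}N_0\zeta$, and $((\Gamma+\Gamma_oA)^TY,x)$ is an invertible linear function of $N_1\zeta$. So, at any parameter under which $\zeta$ has covariance $W=I+s\Delta$,
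\begin{equation}\label{Psi}
\begin{split}
s^{-2}d(\Sub_A;\cdot)&=\Psi_s(\Delta,v):=-s^{-2}\log\det(I-s^2KK^T)=\sum_{k\ge1}\frac{s^{2k-2}}k\tr\{(KK^T)^k\},\\
K&=(N_0WN_0^T)^{-1/2}(L+N_0\Delta N_1^T)(N_1WN_1^T)^{-1/2}.
\end{split}
\end{equation}
With $\tilde B=B+sL$, these formulas define $\Psi$ for arbitrary pairs $(B,L)$. On any bounded set of $(\Delta,v)$, it is jointly smooth in $(s,\Delta,v)$ for small $|s|$, including $s=0$, and its derivatives of each fixed order are bounded. The function $\Psi$ does not depend on $\theta$, which enters only through $\rho$ and the subspace $\mathcal V$. This is the source of uniformity.

\medskip
\emph{Step 2: location of the minimizers.} The space $\bar\Sigma^{1/2}\Sub_A^\perp$ has orthonormal basis $(\Gamma_o-\Gamma B_1^T)(I+B_1B_1^T)^{-1/2}$. For $\Sub'=\Sub_A$, the matrix $U$ in Lemma~\ref{gap} therefore satisfies
\begin{equation}\label{UB}
\|P_\Sub U\|=\|(I+B_1B_1^T)^{-1/2}B_1\|,\qquad\|U^T\bar b\|=\|(I+B_1B_1^T)^{-1/2}B_2\|.
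\end{equation}
By \eqref{Psi}, $d(\Sub_{tA};\bar\theta)=t^2s^2\|L\|^2+o(t^2)$ as $t\to0$. Applying Lemma~\ref{gap} to $\Sub_{tA}$ and letting $t\to0$ gives $13\|B_1\|^2\le\|L\|^2$. Also $\|B_2\|\le s\|L\|$, since the last $p$ columns of $\tilde B$ vanish. Thus, for small $s$,
\begin{equation}\label{cone}
\|B\|^2\le\|L\|^2/12\qquad(v\in\mathcal V).
\end{equation}

Let $\Sub'$ be any minimizer of dimension $j$ at $\theta$. Then $\chi(\Sub';\theta)\le s$, and Lemma~\ref{compare} gives $\chi(\Sub';\bar\theta)\le s+\sqrt2s(1+s)$. Since $(1+\sqrt2)^2<6$, \eqref{chi} yields $\exp\{d(\Sub';\bar\theta)\}-1\le6s^2$ for small $s$. By Lemma~\ref{gap}, $\|P_\Sub U\|^2\le6/13<1$. Hence $\Sub$ meets $\bar\Sigma^{1/2}\Sub'^\perp$ only at zero. As $\bar\Sigma^{1/2}\Sub=\Sub$, it also meets $\Sub'^\perp$ only at zero, so $\Sub'=\Sub_A$ for some $A$.

For this $A$, \eqref{UB} and Lemma~\ref{ritz} give $\|B_1\|_\op^2\le6/7$ and $\|B_2\|^2\le12s^2$. Hence $\|B\|_\op\le1$ for small $s$. Next, $\chi(\Sub';\bar\theta)=s\|(I+BB^T)^{-1/2}L(I+\tilde B^T\tilde B)^{-1/2}\|$, so
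\[
\|L\|^2\le12(1+\|\tilde B\|_\op^2)\le36+24s^2\|L\|^2.
\]
For small $s$, every minimizer therefore corresponds to a point of the convex set
\[
\mathcal K=\{v\in\mathcal V:\|B\|_\op\le1,\ \|L\|\le7\}.
\]

\emph{Step 3: quadratic growth.} With $W=I+s\Delta_0$, the determinant form of mutual information gives
\[
d(\Sub_A;\theta)=\log\det(N_0WN_0^T)+\log\det(N_1WN_1^T)-2\log|\det(I+B\tilde B^T)|-\log\det W.
\]
Its linear term in $(B,\tilde B)$ is $2s\langle\rho,\tilde B-B\rangle$. So the linear term of $\Psi_s(\Delta_0,v)$ in $v$ is $2\langle\rho,L\rangle$. Since $\Sub$ is a minimizer, $\langle\rho,L\rangle=0$ on $\mathcal V$.

Keeping $\rho$ and $\mathcal V$ fixed, consider
\[
\Psi_0(\Delta_0,v)=\|(I+BB^T)^{-1/2}(L+\rho-B\rho^TB)(I+B^TB)^{-1/2}\|^2,
\]
which has the same linear term. For nonzero $v\in\mathcal K$, write $t=\|B\|_\op\le1$, $l=\|L\|$, $m=\|\rho\|\le1$ and $R=\|L+\rho\|=(l^2+m^2)^{1/2}$. Then $\Psi_0^{1/2}\ge(R-t^2m)/(1+t^2)$. By \eqref{cone},
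\[
(1+2t^2)^2m^2\le m^2+8t^2\le m^2+2l^2/3=R^2-l^2/3,
\]
so $R-(1+2t^2)m\ge l^2/(6R)$. It follows that
\[
\Psi_0^{1/2}-m\ge\frac{R-(1+2t^2)m}{1+t^2}\ge\frac{l^2}{12R},\qquad
\Psi_0^{1/2}+m\ge\frac{R+m}{1+t^2}\ge\frac R2.
\]
Multiplying, and using \eqref{cone} again, we obtain $\Psi_0(\Delta_0,v)-\Psi_0(\Delta_0,0)\ge l^2/24\ge\|v\|^2/26$.

As a function of $v$, the difference $\Psi_s-\Psi_0$ has zero gradient at the origin and a Hessian of norm at most $Cs$ on $\mathcal K$. Therefore, for small $s$,
\[
\Psi_s(\Delta_0,v)-\Psi_s(\Delta_0,0)\ge\|v\|^2/30\qquad(v\in\mathcal K).
\]
With Step 2, this shows that $\Sub$ is the only minimizer. It also shows that the Hessian on $\mathcal V$ at the origin is at least $I/15$.

\medskip
\emph{Step 4: derivatives.} Write $\zeta=F\tilde\zeta$, with $\tilde\zeta$ as in \eqref{covh}. Then $FF^T=I+s\Delta_0$, so $F$ is bounded. Under $\theta\oplus sh$, the covariance of $\zeta$ is $I+s\Delta(h)$, where
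\[
\Delta(h)=\Delta_0+F\begin{pmatrix}H+s\xi\xi^T&\xi\\ \xi^T&0\end{pmatrix}F^T
\]
is a polynomial in $h$ with bounded coefficients. By uniqueness at $h=0$ and compactness of the Grassmannian, all minimizers at $\theta\oplus sh$ tend to $\Sub$ as $h\to0$. The implicit function theorem, applied to the gradient of $\Psi_s\{\Delta(h),\cdot\}$ on $\mathcal V$, shows that near $h=0$ the minimizer is a unique smooth function $v(h)$. Its first two derivatives at zero are polynomials in the inverse Hessian, the derivatives of $\Psi_s$ up to order three, and the derivatives of $\Delta(h)$. They are therefore bounded. Since $s^{-2}d_j(\theta\oplus sh)=\Psi_s\{\Delta(h),v(h)\}$, the claim about $d_j$ follows.

Let $\beta'=\beta+s\Sigma^{1/2}\xi$, which is $\cov(Y,x)$ under $\theta\oplus sh$. Let $E_p$ consist of the last $p$ columns of $I_{j+p}$. Since $x=E_p^TN_1\zeta$,
\[
(\Gamma_o-\Gamma A^T)^T\beta'=s\,\Omega_o^{1/2}\{L+N_0\Delta(h)N_1^T\}E_p.
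\]
We also have $\bar\Sigma^{-1/2}(\Gamma_o-\Gamma A^T)\Omega_o^{1/2}=\Gamma_o-\Gamma\tilde B_1^T$ and $\Omega_o^{-1/2}(I+AA^T)\Omega_o^{1/2}=I+B\tilde B^T$. Substituting in $Q_{\Sub_A}=(\Gamma_o-\Gamma A^T)(I+AA^T)^{-1}(\Gamma_o-\Gamma A^T)^T$ gives
\[
s^{-1}\bar\Sigma^{-1/2}G_j(\theta\oplus sh)=-(\Gamma_o-\Gamma\tilde B_1^T)(I+B\tilde B^T)^{-1}\{L+N_0\Delta(h)N_1^T\}E_p,
\]
evaluated at $v(h)$. As $v(0)=0$, the right side and its first two derivatives are bounded at $h=0$.

It remains to replace $\bar\Sigma$ by $\Sigma$. Under $\theta$ we have $\var(\zeta)\ge(1-s)I$. The same bound holds for the conditional variance, given $x$, of the other coordinates of $\zeta$. This says that $\Sigma\ge(1-s)\bar\Sigma$, so $\Sigma^{-1/2}\bar\Sigma^{1/2}$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{linear}]
Put $\tau=\lambda/n$, and take $c\le1$ so small that $30^r\tau\le s_0^2$. We have $T(\theta)=\beta+G(\theta)$, where $G=\sum_{j<r}w_jG_j$. We first show that $h\mapsto\Sigma^{-1/2}G(\theta\oplus h)$ is twice continuously differentiable near zero, with
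\begin{equation}\label{deriv}
\big\|\nabla_h^m\,\Sigma^{-1/2}G(\theta\oplus h)\big\|\le C\tau^{(1-m)/2}\qquad(m=0,1,2)
\end{equation}
at $h=0$.

Fix $j<r$, and let $\tau_k=30^{j-k}\tau$ for $k\le j$. If $d_j(\theta)>\tau$, or if $d_k(\theta)<\tau_k/2$ for some $k<j$, then $w_j$ vanishes near $\theta$. Otherwise $d_j(\theta)\le\tau_j$, and
\[
d_{k-1}(\theta)\ge\tau_{k-1}/2=15\tau_k\qquad(1\le k\le j).
\]
For each $k\le j$ there are then two cases. If $d_k(\theta)>\tau_k$, then $\psi(d_k/\tau_k)$ is constant near $\theta$. If $d_k(\theta)\le\tau_k$, then Lemma~\ref{smooth} applies at dimension $k$ with $s^2=\tau_k$. In both cases the $m$th derivative of $\psi(d_k/\tau_k)$ in $h$ is at most $C\tau^{-m/2}$. The same lemma bounds the $m$th derivative of $\Sigma^{-1/2}G_j$ by $C\tau^{(1-m)/2}$. The product rule now gives \eqref{deriv} at $h=0$, for every $\theta$.

For $\|h\|\le1/2$, put $\theta'=(\beta',\Sigma')=\theta\oplus h$ and $F=\Sigma'^{-1/2}\Sigma^{1/2}$. Then $F^TF=(I+H)^{-1}$, so $F$ and $F^{-1}$ are bounded. Moreover,
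\[
\theta\oplus\{h+(\xi',H')\}=\theta'\oplus(F\xi',FH'F^T).
\]
Applying the bound at $\theta'$ extends \eqref{deriv} to all $\|h\|\le1/2$. On this ball Taylor's theorem gives \eqref{key}, with $J$ the derivative of $\Sigma^{-1/2}T(\theta\oplus h)$ at zero.

Finally, $w_j>0$ requires $d_j<\tau$. So Lemma~\ref{ritz} gives, whenever $I+H\ge0$,
\begin{equation}\label{size}
\|\Sigma^{-1/2}G(\theta\oplus h)\|^2\le\|I+H\|_\op\{\exp(\tau)-1\}.
\end{equation}
The left side of \eqref{key} is thus always at most $C(1+\|h\|)$, which proves \eqref{key} for $\|h\|>1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\emph{Moments.} We use the following consequence of the Marcinkiewicz--Zygmund and Minkowski inequalities. For independent mean-zero vectors $W_i$, scalars $a_i$ and fixed $m\ge2$,
\begin{equation}\label{MZ}
E\Big\|\sum_ia_iW_i\Big\|^m\le C\Big(\sum_ia_i^2\Big)^{m/2}\max_iE\|W_i\|^m.
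\end{equation}
Let $e_i=\Sigma^{-1/2}\varepsilon_i$, and let $\hat e_i$ be the least squares residuals multiplied by $\Sigma^{-1/2}$. Each $\hat e_i$ is a linear combination of the $e_k$ whose coefficients form a row of an orthogonal projection matrix. So \eqref{MZ} gives $E\|\hat e_i\|^8\le C$, and $\hat\kappa=n^{-1}\sum_i\|\hat e_i\|^8$ has $E\hat\kappa\le C$. Also $E\sum_i\|\hat e_i-e_i\|^2=r(p+1)$.

Write $\hat\theta=\theta\oplus\hat h$ and $\hat\theta^*=\theta\oplus h^*$. Then $\hat h=(\hat\xi,\hat H)$, where
\[
\hat\xi=n^{-1}\sum_ie_iX_i^T,\qquad\hat H=n^{-1}\sum_i(e_ie_i^T-I)-\bar e\bar e^T-\hat\xi\hat\xi^T.
\]
Given the data, $e_i^*=\Sigma^{-1/2}\varepsilon_i^*$ has mean zero, covariance $I+\hat H$ and eighth moment $\hat\kappa$. The same formulas hold for $h^*-\hat h$, with $e_i^*$ in place of $e_i$ and $I+\hat H$ in place of $I$. Define
\[
Z=n^{-1/2}\sum_i(e_iX_i^T,\ e_ie_i^T-I),\qquad Z^*=n^{-1/2}\sum_i(e_i^*X_i^T,\ e_i^*e_i^{*T}-I-\hat H).
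\]
Apply \eqref{MZ} with $m=4$ and $m=8$, conditionally on the data for the starred terms. This gives
\begin{equation}\label{mom}
E\|Z\|^4+E\|Z^*\|^4\le C,\qquad
E\|\sqrt n\hat h-Z\|^4+E\|\sqrt n(h^*-\hat h)-Z^*\|^4\le Cn^{-2}.
\end{equation}
In particular, $E\|\hat h\|^4+E\|h^*\|^4\le Cn^{-2}$.

\medskip
\emph{Part (i).} Put $\tau=\lambda/n$, and let $\|h\|^2\le c_1\tau$ for a small constant $c_1$. At the true envelope, $\chi(\Sub;\theta)=0$. By Lemma~\ref{compare} and \eqref{chi},
\begin{equation}\label{du}
d_u(\theta\oplus h)\le C\|h\|^2\le\tau/2.
\end{equation}
For $\dim\Sub=k<u$, the hypothesis and \eqref{chi} give $\chi(\Sub;\theta)^2\ge(3/2)30^{u-k}\tau$, provided $c$ is small. By Lemma~\ref{compare} again, $d_k(\theta\oplus h)\ge30^{u-k}\tau$. Hence $w_u(\theta\oplus h)=1$, whether $u<r$ or $u=r$. Taking $h=0$ gives $\beta_w=\beta$. By Markov's inequality, both $\hat h$ and $h^*$ lie in this ball with probability at least $1-C\lambda^{-2}$.

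Replacing $\hat\beta_r$ by $\hat\beta_w$ in \eqref{boot} adds $(\Sigma^{-1/2}(\hat\beta_w-\hat\beta_r),0)$ to $h^*$. When $\hat h$ lies in the ball, this shift has norm at most $C\|\hat h\|$, by Lemma~\ref{ritz} and \eqref{du}. The same probability bound follows.

\medskip
\emph{Part (ii).} Identify matrices and pairs of matrices with vectors. Apply \eqref{key} at $\hat h$ and at $h^*$, and use \eqref{mom} and $\lambda\le n$. We obtain
\begin{equation}\label{expand}
V_n=JZ+R,\qquad V_n^*=JZ^*+R^*,\qquad E\|R\|^2+E\|R^*\|^2\le C/\lambda,
\end{equation}
with the same nonrandom $J$ in both expansions. By the Cauchy--Schwarz inequality,
\[
\|\var(V_n)-J\var(Z)J^T\|+E\|\var^*(V_n^*)-J\var^*(Z^*)J^T\|\le C\lambda^{-1/2}.
\]
It remains to show that
\begin{equation}\label{covZ}
E\|\var^*(Z^*)-\var(Z)\|\le Cn^{-1/2}.
\end{equation}
Because the predictors are centered and standardized, $\var(Z)$ is block diagonal, with blocks $I_p\otimes\var(e_1)$ and $\var\{\vect(e_1e_1^T)\}$. The matrix $\var^*(Z^*)$ has the same form with $e_1^*$ in place of $e_1$. The terms involving second moments differ by at most $C(\|\hat H\|+\|\hat H\|^2)$. For any monomial $f$ of degree four, $E|n^{-1}\sum_if(e_i)-Ef(e_1)|\le(\kappa/n)^{1/2}$. Furthermore, by the Cauchy--Schwarz inequality,
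\[
n^{-1}\sum_iE|f(\hat e_i)-f(e_i)|\le Cn^{-1}\sum_iE\{\|\hat e_i-e_i\|(\|\hat e_i\|^3+\|e_i\|^3)\}\le Cn^{-1/2}.
\]
These bounds prove \eqref{covZ}.

\medskip
\emph{Part (iii).} Take $\mathcal N=N\{0,J\var(Z)J^T\}$ and $\mathcal N^*=N\{0,J\var^*(Z^*)J^T\}$. Each test function in the definition of $\varrho$ satisfies $|f(y+z)-f(y)|\le\|z\|(1+\|y\|+\|z\|)$. Dropping the remainders in \eqref{expand} therefore costs at most $C\lambda^{-1/2}$ in expected distance.

Next we use Lindeberg's method. Replace the independent summands of $JZ$, one at a time, by normal vectors with the same mean and covariance. By Taylor's theorem, the total change in $Ef$ is at most $C$ times the sum of the third absolute moments. Thus
\[
\varrho\{\mathcal L(JZ),\mathcal N\}\le C(n^{-1/2}+\ell_n),\qquad
\varrho\{\mathcal L^*(JZ^*),\mathcal N^*\}\le C(1+\hat\kappa)(n^{-1/2}+\ell_n).
\]
Finally, along the laws $N\{0,(1-t)S_0+tS_1\}$, the derivative of $Ef$ in $t$ is $\langle E\nabla^2f,S_1-S_0\rangle/2$. So \eqref{covZ} gives $E\varrho(\mathcal N,\mathcal N^*)\le Cn^{-1/2}$, and the triangle inequality completes this part.

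\medskip
\emph{Part (iv).} By \eqref{size},
\[
nE\|\Sigma^{-1/2}(\hat\beta_w-\hat\beta_r)\|^2\le n\{\exp(\tau)-1\}(1+E\|\hat H\|)\le\lambda(1+\tau)(1+Cn^{-1/2}).
\]
The risk of $\hat\beta_r$ is $rp$, so the claim follows from Minkowski's inequality. \qed

\subsection{Proofs of Theorems~\ref{fail} and \ref{lower}}

Both proofs end with Le Cam's two-point argument. Suppose that two normal regressions have the same $\Sigma$ and that $\sqrt n\|\Sigma^{-1/2}(\beta-\beta')\|\le1$. The total variation distance between the laws of the data is then at most $2\Phi(1/2)-1<0.4$, where $\Phi$ is the standard normal distribution function. If a real parameter differs by $g$ between the two regressions, every estimator of it errs by at least $g/2$ with probability at least $0.3$ under one of them.

\begin{proof}[Proof of Theorem~\ref{fail}]
Let $\Sigma=\diag(\sigma_1^2,\dots,\sigma_{r-1}^2,1)$ with distinct $\sigma_i>1$. Constants in this proof may depend on the $\sigma_i$, $a$ and $q$. Let $\theta^{(t)}$ have this covariance matrix and a coefficient matrix with first column $(1,\dots,1,t)^T$ and all other columns zero. Write $\theta^{(t)}=\theta^{(0)}\oplus th_0$.

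At $t=0$ the envelope has dimension $r-1$. By Lemma~\ref{smooth}, the minimizing hyperplane, $d_{r-1}$ and $G_{r-1}$ are smooth near $\theta^{(0)}$. For the hyperplane with normal vector $(-z^T,1)^T$,
\begin{align*}
d(\Sub;\theta^{(t)})&=\log\Big(1+\sum_i\sigma_i^{-2}z_i^2\Big)+\log\Big\{1+\sum_i\sigma_i^2z_i^2+\Big(t-\sum_iz_i\Big)^2\Big\}-2\log(1+\|z\|^2)\\
&=\sum_i(\sigma_i-\sigma_i^{-1})^2z_i^2+\Big(t-\sum_iz_i\Big)^2+O(\|z\|^4+t^4).
\end{align*}
Put $\gamma=\{1+\sum_i(\sigma_i-\sigma_i^{-1})^{-2}\}^{-1}$. The quadratic part has minimum $\gamma t^2$, attained at a point where $t-\sum_iz_i=\gamma t$. Hence
\[
d_{r-1}(\theta^{(t)})=\gamma t^2+O(|t|^3),\qquad\{G_{r-1}(\theta^{(t)})\}_{r1}=-\gamma t+O(t^2).
\]
Since $d_{r-1}$ is nonnegative and vanishes at $\theta^{(0)}$, we have $d_{r-1}(\theta^{(0)}\oplus h)=\langle h,\Lambda h\rangle+O(\|h\|^3)$ for a symmetric operator $\Lambda$ with $\langle h_0,\Lambda h_0\rangle=\gamma$.

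Fix $m\in\R$, and let the true parameter be $\theta^{(t)}$ with $\sqrt nt=(q\gamma^{-1}\log n)^{1/2}+m$. Then $\hat\theta=\theta^{(0)}\oplus(th_0+\hat h)$, where $\sqrt n\hat h$ has a nondegenerate mean-zero normal limit that does not depend on $m$. It follows that
\[
D_{r-1}-q\log n=2(q\gamma^{-1}\log n)^{1/2}\{\gamma m+\langle\Lambda h_0,\sqrt n\hat h\rangle\}+O_p(1).
\]
The inner product tends in law to $N(0,\nu^2)$, and $\nu>0$ because $\Lambda h_0\ne0$. For $j\le r-2$, $D_j/n$ has a positive limit in probability, so $\sqrt n\tilde w_j\to0$ in probability. Also $\tilde w_{r-1}/\tilde w_r=\exp\{-a(D_{r-1}-q\log n)\}$. Thus $\tilde w_{r-1}$ tends in law to a Bernoulli variable $I_m$ with mean $\pi_m=\Phi(-\gamma m/\nu)$, and
\begin{equation}\label{bern}
(n/\log n)^{1/2}(\tilde\beta-\beta)_{r1}\to-(q\gamma)^{1/2}I_m\quad\text{in law}.
\end{equation}

We next check uniform integrability. For any $\Sub$ and $\theta$, keeping only the correlations of $\Gamma_o^TY$ with $x$ shows that $\|Q_\Sub\beta\|^2\le\|\Sigma+\beta\beta^T\|_\op\,\chi(\Sub;\theta)^2$. Also $\tilde w_j\le\min[1,\exp\{-a(D_j-qr\log n)\}]$, so $\tilde w_jD_j\le C\log n$. By convexity and \eqref{chi},
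\[
(n/\log n)\|\tilde\beta-\hat\beta_r\|^2\le C\|\hat\Sigma+\hat\beta_r\hat\beta_r^T\|_\op,
\]
and the right side has bounded second moment. Since $\sqrt n(\hat\beta_r-\beta)$ has a fixed normal law, the left side of \eqref{bern} has bounded fourth moment. Therefore
\[
v(\theta^{(t)})/\log n\to q\gamma\pi_m(1-\pi_m),\qquad
(n/\log n)E(\tilde\beta-\beta)_{r1}^2\to q\gamma\pi_m.
\]
The first limit differs between $m=0$ and $m=1$, so the two-point argument proves the first assertion. For the risk assertion, take $-m$ and the $\sigma_i$ large, so that $\gamma\pi_m$ is arbitrarily close to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
We apply the information inequality along a line, in the manner of \citet{hodges}. Let $\beta^{(t)}=\beta^\circ+tn^{-1/2}\Sigma^{1/2}\xi$. This is a normal exponential family with Fisher information one for $t$. Put
\[
m(t)=\sqrt nE_t\langle\xi,\Sigma^{-1/2}(\tilde\beta-\beta^\circ)\rangle.
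\]
The risk bound gives $|m(t)-t|\le\sqrt M$. The function $m$ is differentiable, and the information inequality gives $v(\beta^{(t)})\ge m'(t)^2$.

Note that $\gamma\le1$, and let $N=\lceil8\sqrt M/\gamma\rceil\le9\sqrt M/\gamma$. By the mean value theorem, some $t_1\in(0,N)$ has $m'(t_1)\ge1-2\sqrt M/N\ge1-\gamma/4$. Hence
\[
v(\beta^{(t_1)})\ge1-\gamma/2\ge v(\beta^{(0)})+\gamma/2.
\]
Divide $[0,t_1]$ into $N$ equal intervals, each of length at most one. Across one of them, $v$ changes by at least $\gamma/(2N)\ge\gamma^2/(18\sqrt M)$. Apply the two-point argument to its endpoints.
\end{proof}

\end{document}
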